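# Iterated sampling of exact marginals can turn four faults into a logical error at arbitrarily large distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoders that estimate one probability per fault are attractive for quantum low-density parity-check (qLDPC) codes because they can act on all faults in parallel. Their output need not match the syndrome. The recent Triage decoder addresses this by sampling a correction from the estimates, updating the syndrome, and repeating. Here we show that, if every syndrome-consistent output is accepted, this iteration can destroy the protection offered by code distance even when the marginals are exact. On the toric code with depolarizing noise and any even distance $d\ge10$, a budget of $3\log_2 d$ iterations gives a syndrome-consistent logical failure rate $\Omega(p^4)$ as $p\to0$, with a constant that depends on $d$. For $K$ iterations and perfect measurements, the exponent of this rate lies between $15^{-K}d$ and $4\cdot2^{-K/3}d+28$. Over all qLDPC codes, the worst-case exponent at fixed $K$ is of the order of the $K$-fold iterated logarithm of $d$, and specially constructed codes of rate above $1/2$ attain it. Further iteration therefore has a cost in logical protection that exact inference does not remove.

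## I. Introduction

A quantum code of distance $d$ should suppress the logical error rate to order $p^{\lceil d/2\rceil}$ at small physical error rate $p$. Whether it does so depends on the decoder. Belief propagation and many neural decoders estimate the marginal probability of each fault and then decide the faults separately. Degeneracy makes this difficult, because separate decisions can mix equally good corrections into one that violates the syndrome [2]. Under phenomenological noise, such failures occur at weights independent of $d$, both for isotropic message passing [3] and for exact bitwise decisions [1], under assumptions on the Tanner graph.

A violated syndrome is visible to the decoder, which can try again. The Triage decoder of Hu *et al.* [1] samples a proposal from its marginal estimates and reruns the network on the residual syndrome, for up to four iterations. In its original form, it returns as soon as the residual vanishes and sends only unresolved shots to a diversification stage. Two natural ways to improve it are to sharpen the marginals and to allow more iterations.

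Known results on exact inference encourage this approach. Sampling a whole correction from the posterior is near optimal, which motivates guided decimation [4]. Greedily flipping one qubit at a time according to exact marginals corrects $\Theta(d)$ errors on every Calderbank–Shor–Steane (CSS) qLDPC code [5]. Approximate surface-code decoders, by contrast, are known to lose distance. The smallest failing weight can drop by one unit for correlated matching [6], by a constant factor for local predecoding [7], and to a fractional power of $d$ for renormalization decoders [8]. In each of these examples it still grows with $d$.

In this work, we replace the network in Triage's iterative stage by exact inference and study *silent* failures, in which the output matches the syndrome but is logically wrong. On the depolarized toric code, an error of weight four can grow into a silent failure in $O(\log d)$ iterations, with a probability that does not vanish as $p\to0$. For perfect measurements, we show that this exponential growth is optimal up to its base. We then determine the worst-case exponent over all qLDPC codes, up to constant factors, for every fixed iteration budget.

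Like the error-floor theorem of Ref. [1], these results concern idealized inference at low noise. Their prefactors are small, and they do not predict the error rates of a trained network. A later revision of Ref. [1] adds a weight check on consistent outputs. Our theorems concern the iteration without that check, and we return to it in the Discussion.

## II. Results

### Exact marginals and iterative decoding

A detector error model (DEM) consists of binary matrices $H$ and $L$ and independent fault mechanisms with probabilities $p_f=\Theta(p)$. A set of faults $e$ has syndrome $He$ and logical label $Le$. Two errors are *equivalent* if both agree. The distance $d$ is the least weight of an error with $He=0$ and $Le\ne0$. The exact marginals are $\pi_f(s)=\Pr(e_f=1\mid He=s)$.

The decoder starts from $\hat e=0$. While the residual syndrome $s=H(e\oplus\hat e)$ is nonzero and fewer than $K$ iterations have been used, it draws independent bits and updates

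$$
\delta_f\sim\operatorname{Bernoulli}[\pi_f(s)],\qquad \hat e\leftarrow\hat e\oplus\delta. \tag{1}
$$

This is the rule of Ref. [1] at its deployed sampling temperature $T=1$. We study

$$
P_{\rm sil}=\Pr(H\hat e=He,\ L\hat e\ne Le).
$$

Bounds of the form $O(p^t)$ and $\Omega(p^t)$ refer to $p\to0$ with the DEM and $K$ fixed.

*Depolarizing noise* has three mechanisms $X,Y,Z$ per qubit and round, whereas *independent $X/Z$ noise* omits $Y$. *Perfect measurements* means one round of data faults followed by a noiseless syndrome measurement. *Noisy measurements* means any fixed number of phenomenological rounds followed by a noiseless one.

### Loss of distance on the toric code

We use the rotated toric code $[[d^2,2,d]]$ with $d$ even.

**Theorem 1 (Quartic silent failure).** *Consider the toric code with even $d\ge10$ under depolarizing noise, with perfect or noisy measurements. For every budget $K\ge3\log_2d$, including $K=\infty$,*

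$$
P_{\rm sil}=\Omega(p^4).
$$

The proof also applies at any fixed temperature $T>0$, with a constant bias added to the logits, or with priors rescaled by bounded factors.

At low noise, an iteration removes the faults on which all minimum-weight explanations agree. It leaves a random subset of the faults on which they disagree, and this subset can be ambiguous over a larger region. Shortest $X$ strings sweep out diamonds. Shortest strings carrying both defect types, the fermions of the toric code [9], sweep out upright rectangles. By alternating between the two, the decoder can circumscribe a diamond about a square and then a square about that diamond. The region nearly doubles in size every three iterations.

**Theorem 2 (Iterations versus distance).** *Consider the toric code with even $d\ge10$ under depolarizing noise, and let $K$ be finite.*

*(a) With perfect or noisy measurements, $P_{\rm sil}=\Omega(p^{\,4\cdot2^{-K/3}d+28})$. If $K\ge4$ and $d\ge16$, then also $P_{\rm sil}=\Omega(p^{\,4\lceil d/12\rceil})$.*

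*(b) With perfect measurements, $P_{\rm sil}=O(p^{\,15^{-K}d})$.*

The deployed budget $K=4$ thus already lowers the exponent from $d/2$ to at most $d/3+4$.

The loss also appears in a bound with no distance-dependent prefactor.

**Theorem 3 (Finite noise).** *Consider the toric code with perfect measurements, where each $X$, $Y$ and $Z$ mechanism has probability $p$. There is an absolute constant $p_0>0$ such that, for $p<p_0$, every even $d$ with $\ln(1/p)\le d\le p^{-1/2}$, and every $K\ge\log_2\ln(1/p)$,*

$$
P_{\rm sil}\ge\exp\!\big[-2d\,(\ln(1/p))^{4/5}\big].
$$

In this range, minimum-weight decoding fails with probability at most $p^{(1/2-o(1))d}$ by standard cluster counting [10]. Iterated sampling fails silently with probability $p^{o(d)}$.

Both the sampling and the $Y$ mechanisms are needed for these effects.

**Proposition 1 (Two settings that keep the distance).** *We have $P_{\rm sil}=O(p^{\lceil d/2\rceil})$ in each of the following settings:*

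*(a) any DEM and any $K$, if sampling is replaced by hard decisions $\delta_f=\mathbf 1\{\pi_f(s)>1/2\}$;*

*(b) rule (1) with any finite $K$, on the toric code with independent $X/Z$ noise and perfect measurements.*

This proposition bounds only silent failures. Unresolved shots can be much more frequent.

### High-rate qLDPC codes

Without geometric locality, the ambiguous region can grow exponentially in a single iteration.

**Theorem 4 (Iterated-logarithm law).** *Let $K$ be finite.*

*(a) Suppose each mechanism of a distance-$d$ DEM shares a detector with at most $\Delta$ others. Then $P_{\rm sil}=O(p^t)$, where $t$ is obtained from $d/2$ by applying $\log_{4\Delta+4}$ a total of $K$ times, whenever this is defined.*

*(b) Take any $[[n,k,d]]$ CSS code with $d\ge2$ and with check weights and qubit degrees at most $\omega$. There is an $[[n+O(d+K),k,d]]$ CSS code, with weights and degrees $O(\omega)$, for which $P_{\rm sil}=\Omega(p^t)$. Here $t$ is obtained from $d$ by applying $w\mapsto2\lfloor\log_2w\rfloor+4$ a total of $K$ times. This holds for either noise model, with perfect or noisy measurements.*

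For fixed $K$ and bounded degrees, both exponents have the order of the $K$-fold iterated logarithm of $d$. Applied to hypergraph-product codes [11], for which $d=\Theta(\sqrt n)$, part (b) preserves the asymptotic rate. There are therefore qLDPC codes of rate above $1/2$ on which one sampled pass has exponent $O(\log d)$ and four passes have exponent $O(\log\log\log\log d)$.

## III. Discussion

Sampling lets a marginal decoder escape from ties, but the same randomness can enlarge the residual error until the wrong logical class is as likely as the right one. In Theorem 1, the first syndrome identifies the logical class almost with certainty. The decoder loses this information because each iteration treats its own residual as fresh physical noise.

The revised version of Ref. [1] reports silent failures in simulation and adds a check against them. It re-examines a consistent correction whose weight exceeds the number of positive first-pass logits by at least four. With exact marginals and small $p$, that number is at most $2|e|$, since the marginals sum to at most $|e|+O(p)$. A silent failure has $|\hat e|\ge d-|e|$. The check therefore flags every silent failure with $3|e|\le d-4$. Our results show that, without such a safeguard, the sampled iteration has no general guarantee of an exponent linear in $d$.

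We have not determined whether four is the exact exponent in Theorem 1, or the optimal base in Theorem 2. We also do not know whether the growth occurs on the lifted-product and Kasai codes of Ref. [1]. Lemma 1 below reduces the search for growth that persists as $p\to0$ to a finite problem about minimum-weight explanations.

## IV. Methods

### A. Free mechanisms

An *explanation* of $s$ is an error with syndrome $s$. It is *minimal* if it has the least possible weight. A mechanism is *free* at $s$ if it belongs to some minimal explanations but not to all. Let $U(s)$ be the set of free mechanisms. We call $e\oplus\hat e$ the *residual error*.

**Lemma 1 (Likely proposals).** *Let $M$ be a minimal explanation of $s$. Write a proposal as $\delta=M\oplus u\oplus v$, with $u\subseteq U(s)$ and $v\cap U(s)=\emptyset$. Its probability is $O(p^{|v|})$, and is $\Omega(1)$ if $v=\emptyset$. If the residual error is equivalent to $M$, the new residual error is equivalent to $u\oplus v$.*

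*Proof.* As in Lemma 1 of Ref. [1], each minimal explanation has posterior probability $\Theta(1)$, and all other explanations together have probability $O(p)$. Hence $\pi_f$ stays bounded away from $0$ and $1$ on $U(s)$, while $|\pi_f-M_f|=O(p)$ elsewhere. Independence gives the probability bounds, and linearity gives the last claim. ∎

Thus, from a residual equivalent to a minimal error with syndrome $s\neq0$, the decoder reaches any chosen subset of $U(s)$, up to equivalence, with probability $\Omega(1)$. We call such a transition a *move*. Moves keep probability $\Omega(1)$ under the modifications listed after Theorem 1.

It suffices to construct moves for perfect measurements. With noisy measurements, place all the faults in one round. Summing detectors over time maps any space–time explanation to a spatial explanation of no greater weight. Minimal errors therefore remain minimal, and free mechanisms remain free.

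*Proof of Proposition 1(a).* Let $s$ have minimum weight $w$. The posterior mean of $|M\oplus\delta|$ over all explanations $M$ is

$$
\sum_f\min(\pi_f,1-\pi_f)\le\sum_f\pi_f=w+O(p).
$$

Weights are integers, so for small $p$ some minimal $M$ has $|M\oplus\delta|\le w$. A residual equivalent to an error of weight below $d/2$ is equivalent to every minimal $M$. The next residual is then equivalent to $M\oplus\delta$, which again has weight below $d/2$. By induction, no such error fails silently. ∎

### B. Three syndrome patterns on the toric code

Draw the qubits as the unit cells of a $d\times d$ torus and the checks as its lattice points. Color a point $(x,y)$ *even* or *odd* according to $x+y$. Each cell has one diagonal of each color. An $X$ fault flips the ends of the even diagonal, a $Z$ fault flips those of the odd diagonal, and a $Y$ fault flips both pairs.

A Pauli error is then a set of diagonals. Its weight is the number of cells used, and its *defects* are the points of odd degree. The diagonals of one color in a full row of cells form a logical operator. Translation by $(1,0)$ exchanges the colors.

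A *window* is a closed lattice square of side less than $d$. Errors in a common window are equivalent whenever their syndromes agree. Within a window, we may therefore describe moves by their syndromes.

We prove minimality by packing odd cuts, as for $T$-joins [12]. If a point set $V$ contains an odd number of defects, every explanation has a diagonal with exactly one end in $V$. For a point $c$ and an integer $j\ge1$, we use two choices of $V$:

- Let $V$ be the points within $\ell_\infty$ distance $j-1$ of $c$. The diagonals leaving $V$ lie in the *square ring* $j$, the cells whose centers are at $\ell_\infty$ distance $j-\tfrac12$ from $c$.
- Let $V$ be the points at $\ell_1$ distance $j-1,j-3,\ldots$ from $c$. The diagonals leaving $V$ lie in the *diamond ring* $j$, the cells whose centers are at $\ell_1$ distance $j$ from $c$.

A ring is *active* if its set $V$ contains an odd number of defects. An explanation of weight $w$ is *certified* by $w$ disjoint active rings, and is then minimal.

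A diagonal is *available* if it is a product of free mechanisms on its cell. Any set of points that can be paired along paths of available diagonals is reachable in one move.

Let $r\ge1$, and let $a,b\ge2$ be even. The four *tips* are $(-a,0)$, $(b,0)$ and $(0,\pm b)$. The *partner* of a tip is the adjacent point toward the origin. Define the syndromes

$$
\begin{aligned}
\mathsf S_r&=\{(\pm r,\pm r)\},\\
\mathsf P_{a,b}&=\{(x,\pm1):x\text{ odd},\,-a<x<b\}\cup\{(\pm1,y):y\text{ odd},\,|y|<b\},\\
\mathsf C_{a,b}&=\{\text{the four tips and their four partners}\}.
\end{aligned}
$$

**Lemma 2 (Available diagonals).**

*(i) At $\mathsf S_r$, every even diagonal in the diamond $|x|+|y|\le2r$ is available.*

*(ii) At $\mathsf P_{a,b}$, available even diagonals connect the four tips, and available odd diagonals connect the four partners. Every even diagonal in $[-a,b]\times[0,1]$ is available.*

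*(iii) At $\mathsf C_{a,b}$, every diagonal in the rectangle $[-a,b]\times[-b,b]$ is available, except possibly the eight even diagonals ending at the origin or at a corner of the rectangle.*

*The explanations used are all certified. They and their rings lie in $[-2r,2r]^2$ for (i), and in $-2a\le x\le2b$, $|y|\le\max(a,2b)$ for (ii) and (iii). Each statement holds whenever its region fits in a window.*

*Proof.* (i) The square rings $1,\ldots,r$ around the four defects are active and disjoint, so every explanation has weight at least $4r$. This weight is attained by joining the top pair and the bottom pair with paths of $2r$ diagonals, or by joining the left and right pairs in the same way.

The shortest paths between the top defects cover every even diagonal in $|x|+|y-r|\le r$. This diamond and its three rotations cover $|x|+|y|\le2r$. The explanation through $(0,\pm2r)$ is disjoint from the explanation through $(\pm2r,0)$, so every mechanism used is free.

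(ii) Every defect has both coordinates odd. The first rings around the defects are therefore disjoint $2\times2$ blocks. Call a point with both coordinates even a *hub*. We obtain a certified explanation by joining each defect to a hub with one diagonal, provided that every hub receives an even number of diagonals.

Split the defects into *rungs*, which are pairs $(x,\pm1)$ or $(\pm1,y)$. The four central defects can be split in either direction. Each rung can be joined, independently of the others, to either adjacent hub on its axis. In particular, the last rung of an arm may or may not be joined to its tip. Thus $X$ is free on the two cells between that rung and the tip.

Now let $h$ be an axis hub strictly between the tips. Its four diagonal neighbors form two rungs, after splitting the central defects in the appropriate direction. Joining both rungs to $h$ places $X$ on the four cells around $h$. The odd diagonals of these cells form a closed loop. Adding that loop changes $XXXX$ to $YYYY$ and preserves both syndrome and weight. Hence $X$ and $Y$ are free on these cells, and both diagonals are available. Chaining these blocks along the axes proves (ii).

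(iii) Take diamond rings $1,\ldots,a$ around $(-a,0)$, rings $1,\ldots,b$ around $(b,0)$, and rings $1,\ldots,b-1$ around each of $(0,\pm b)$. The set $V$ of ring $j$ contains exactly one defect: the tip if $j$ is odd, and its partner if $j$ is even. The cell centers in the four families satisfy, respectively,

$$
-x\ge|y|,\qquad x\ge|y|,\qquad y\ge|x|+1,\qquad -y\ge|x|+1.
$$

We therefore have $a+3b-2$ disjoint active rings.

Identify a side of a cell with its two endpoints. The sum modulo two of opposite sides is the syndrome of $Y$. The sum of adjacent sides is the syndrome of the diagonal that avoids their common corner. A walk through distinct cells thus defines an error with one fault per cell, whose syndrome is the sum of the walk's entry and exit sides.

Each tip and its partner form a side. The axes divide the rectangle into four quadrants, and within each quadrant the two such sides are joined by monotone staircase walks. These walks visit $2b-1$ cells in an eastern quadrant and $a+b-1$ cells in a western one. Any two staircases in opposite quadrants give a certified explanation of weight $a+3b-2$. The two choices of opposite quadrants use disjoint cells, so all mechanisms on staircases are free.

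Each quadrant is at least two cells wide and high. Every cell therefore has two possible entries or two possible exits, except the cell at the origin and the cell at the outer corner. A cell with this choice admits both a straight passage and a turn, so both its diagonals are available. In the two exceptional cells the walk turns, using the diagonal that avoids the origin or the outer corner. That diagonal is odd, because $a$ and $b$ are even. ∎

### C. Growing a logical error

The *seed* is the weight-four error with $X$ on the four cells around the origin. Its syndrome is $\mathsf P_{2,2}$. A *row string* consists of the diagonals of one color in consecutive cells of a row.

**Proposition 2 (Growth of a seed).** *In at most $m$ moves, the seed reaches a row string of length $\ell$. All explanations and rings used along the way lie in a window of side $W$, provided $W<d$. This holds with*

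$$
(\ell,m,W)=(6,\,3,\,8)\qquad\text{and}\qquad(\ell,m,W)=(4r,\ 3j+5,\ 4r+4),
$$

*where either $(r,j)=(2,0)$, or $r$ is odd and $3\le r\le2^j+1$.*

*Proof.* Let a prime denote translation by $(1,0)$. We begin with the four moves

$$
\mathsf P_{2,2}\to\mathsf C_{2,2}\to\mathsf P'_{4,2}\to\mathsf C'_{4,2}\to\mathsf S_2. \tag{2}
$$

The first and third follow from Lemma 2(ii). For the second, $\mathsf P'_{4,2}=\{-2,0,2\}\times\{\pm1\}$ consists of six odd points in $[-2,2]^2$, where Lemma 2(iii) makes every odd diagonal available. For the fourth, the translated form of Lemma 2(iii) makes every even diagonal in $[-3,3]\times[-2,2]$ available, and this rectangle contains $\mathsf S_2$.

At $\mathsf P'_{4,2}$, Lemma 2(ii) also allows a move to the row string from $(-3,0)$ to $(3,0)$. This gives the first triple, with window $[-4,4]^2$.

For even $b$ with $4\le b\le2\rho$, the three parts of Lemma 2 give

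$$
\mathsf S_\rho\to\mathsf P_{b,b}\to\mathsf C_{b,b}\to\mathsf S_{b-1}. \tag{3}
$$

The last move uses the even diagonals in the top and bottom rows of $[-b,b]^2$, omitting the corner cells. Starting from $\rho=2$, apply $\rho\mapsto\min(2\rho-1,r)$. This reaches $\mathsf S_r$ after at most $j$ cycles. By Lemma 2(i), one more move reaches the row string from $(-2r,0)$ to $(2r,0)$.

For $r=2$, take the window $[-7,5]\times[-6,6]$. For $r\ge3$, we always have $b\le r+1$, so $[-2r-2,2r+2]^2$ suffices. ∎

**Lemma 3 (Completing a row).** *Suppose the residual is equivalent to a set $u$ of same-color diagonals in one row, with $d/2\le|u|<d$. Then the next iteration fails silently with probability $\Omega(1)$.*

*Proof.* Let $\bar u$ be the complement of $u$ in that row's logical operator. For any explanation $M$, the diagonals of $M\oplus u$ of the given color have no defects. Their number therefore has the same parity in every column. It follows that $M$ meets every column of $u$ or every column of $\bar u$, so $\bar u$ is minimal. By Lemma 1, it is proposed with probability $\Omega(1)$. The residual is then equivalent to the full row. ∎

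*Proof of Theorem 1.* By Lemma 3, it suffices to find a triple in Proposition 2 with $\ell\ge d/2$, $W<d$ and $m+1\le3\log_2d$. For $d=10,12$, use $(6,3,8)$. For $d=14,16$, use $(8,5,12)$.

For $d\ge18$, let $r$ be the least odd integer with $r\ge d/8$, and put $j=\lceil\log_2(d/8)\rceil$. Then $r-2<d/8\le2^j$, so $r\le2^j+1$. Also $3j+6\le3\log_2d$. Finally, $W=16<d$ when $d\le24$, and $W<d/2+12<d$ otherwise.

The seed occurs with probability $\Theta(p^4)$, and each subsequent step has probability $\Omega(1)$. ∎

*Proof of Theorem 2(a).* Place $n=\lceil d/(2\ell)\rceil$ seeds along a row with spacing $W$, which is possible if $nW\le d$. Their windows have disjoint interiors, so their rings remain active and disjoint. Unions of their certified explanations are therefore minimal, and all seeds can make their moves simultaneously. The resulting strings cover at least half the row. Lemma 3 gives $P_{\rm sil}=\Omega(p^{4n})$ for $K\ge m+1$.

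For $(\ell,m,W)=(6,3,8)$, the condition $8\lceil d/12\rceil\le d$ holds when $d\ge16$. This proves the second claim.

For the first claim, suppose that $K\le5$ or $d<48$. The claimed exponent then exceeds $d/2$, and Lemma 3 applies directly to half a row. Otherwise, take the largest $j\ge0$ satisfying

$$
3j+6\le K,\qquad \ell:=4(2^j+1)\le d/6.
$$

Since $W\le3\ell/2$, we have $nW\le3d/4+3\ell/2\le d$. The initial weight is at most $2d/\ell+4$. If $j+1$ violates the first condition, then $j\ge(K-8)/3$ and $2d/\ell\le4\cdot2^{-K/3}d$. If it violates the second, then $2d/\ell<24$. ∎

### D. Limits on the growth rate

Measurements are perfect in this subsection. The *extent* of a set of cells is the least total side length of axis-parallel lattice squares covering it. Extent is subadditive and is at most the number of cells.

Two intersecting closed squares fit in one square whose side is the sum of theirs. An extent below $d$ is therefore attained by disjoint windows. In particular, an error with zero syndrome and extent below $d$ is logically trivial.

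**Lemma 4 (Growth in one iteration).** *Suppose an error $E$ has extent $w$, with $15w<d$. Then every minimal explanation of its syndrome is equivalent to $E$, and the union of all minimal explanations has extent at most $15w$.*

*Proof.* Cover $E$ by disjoint windows of total side $w$. For a minimal explanation $M$, let $Q$ be a connected component of the union of these windows and the closed cells of $M$. Let $w_Q$ be the total side of the windows in $Q$. The restrictions of $M$ and $E$ to $Q$ have the same syndrome.

Let $M_{\rm out}$ be the part of $M$ in $Q$ but outside the windows. It has the same syndrome as the part of $M\oplus E$ inside the windows of $Q$. Its defects therefore lie on window boundaries, with an even number of each color on each window.

The outermost layer of cells in a window connects all its boundary points of each color. We can thus replace $M_{\rm out}$ by an error on at most $4w_Q$ cells. Minimality gives $|M_{\rm out}|\le4w_Q$. Hence $Q$ fits in a window of side $5w_Q$, so $M$ and $E$ are equivalent on each component.

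For the union, we use Vitali's covering argument. List the components $Q$ arising from all minimal $M$ in decreasing order of $w_Q$. Keep a component if it shares no original window with a component already kept. The kept components have total $w_Q$ at most $w$. Every discarded component meets a kept one with at least as large a value of $w_Q$. Tripling the enclosing square of each kept component therefore covers all components, with total side at most $15w$. ∎

*Proof of Theorem 2(b).* For a trajectory of the decoder, let $v_i$ be the set $v$ of Lemma 1 at iteration $i$. Define its *cost* as

$$
t=|e|+\sum_i|v_i|. \tag{4}
$$

The trajectory has probability $O(p^t)$, and there are finitely many trajectories.

Suppose $15^Kt<d$. By Lemmas 1 and 4 and induction, the residual after $i$ iterations is equivalent to an error of extent

$$
w_i\le15w_{i-1}+|v_i|\le15^i\Big(|e|+\sum_{j\le i}|v_j|\Big)<d.
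$$

If its syndrome vanishes, it is logically trivial. Every silently failing trajectory therefore has $t\ge15^{-K}d$. ∎

*Proof of Proposition 1(b).* We adapt the rectangle-merging argument of bootstrap percolation [13]. Without $Y$ mechanisms, minimality separates by color. The diagonals of one color form a square grid whose shortest noncontractible cycle has length $d$. A *box* is a possibly degenerate rectangle of this grid, and its *size* is its semiperimeter.

Suppose $E$ has a cover by boxes of total size below $d/2$. Choose a cover of least total size and, among those, with fewest boxes. These boxes are disjoint, since intersecting boxes can be merged. We claim that every minimal explanation $M$ lies inside them.

Suppose not, and contract each box to a vertex. The edges of $M$ outside the boxes then have even degree at every vertex, so they contain a simple cycle, say with $m\ge1$ edges. Close it up in the original grid by shortest paths, of lengths $l_i$, inside the boxes it visits. Adding this cycle to $M$ cannot reduce the weight, so $m\le\sum_il_i$.

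The cycle has length at most $2\sum_il_i<d$. It therefore lifts to the plane, where its bounding box has size at most $\sum_il_i$. Absorbing a visited box of size $\sigma_i$ increases that size by at most $\sigma_i-l_i$. All visited boxes can thus be merged at no cost, so only one is visited. The outside path is then a shortest path between two points of that box, and must lie inside it. This contradiction proves the claim.

Hence $M$ is equivalent to $E$, and the same boxes cover all free mechanisms. By Lemma 1, the total size needed to cover a representative of the residual grows by at most $|v_i|$ in iteration $i$. No trajectory of cost below $d/2$ can fail silently. ∎

### E. Finite noise

To prove Theorem 3, we need a version of Lemma 1 that is uniform in $d$. We obtain it by a Peierls argument. Put $\lambda=p/(1-p)$.

**Lemma 5 (Separated windows).** *In the setting of Theorem 3, let $s=\sum_is_i$, where the $s_i$ lie in pairwise disjoint closed windows of side at most $W$. Suppose each $s_i$ has an explanation $M_i$ certified by rings inside its window. There is $\Gamma=e^{O(W^2)}$, independent of $d$ and $p$, with the following property. If $\lambda\Gamma\le1/2$, then, conditioned on $s$:*

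*(i) the error in window $i$ equals $M_i$ with probability at least $1/(2\Gamma)$;*

*(ii) each mechanism outside the windows has marginal at most $2\Gamma^2\lambda$.*

*Proof.* Form a graph whose nodes are the windows and the cells outside them, with two nodes adjacent when they intersect. Its maximum degree is $D=O(W)$. Given an explanation $E$, mark every window and every outside cell carrying a fault.

Let $A$ be the marked component of a fixed marked node $o$, and suppose it contains $m$ outside cells. Windows are not adjacent to each other, and a cell touches at most four of them. Thus $A$ has at most $5m+1$ nodes.

Replace the faults in $A$ by the $M_i$ of its windows. This gives another explanation $E'$. The rings force $E$ to have at least $|M_i|$ faults in window $i$, so $\Pr(E)\le\lambda^m\Pr(E')$.

Given $E'$, $o$ and $m$, the error $E$ is determined by the connected set $A$ and the faults on it. The number of choices is at most

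$$
(D^2\,8^{W^2})^{5m+1}\le\Gamma^{m+1},\qquad \Gamma:=(D^2\,8^{W^2})^5.
$$

If $o$ is window $i$, every $E'$ equals $M_i$ on that window. Summing over $E$ and using $\sum_{m\ge0}\Gamma^{m+1}\lambda^m\le2\Gamma$ proves (i). If $o$ is an outside cell, then $m\ge1$ whenever it carries a fault. Summing over $m\ge1$ proves (ii). ∎

*Proof of Theorem 3.* Put $\Lambda=\ln(1/p)$, and let $r$ be the least odd integer with $r\ge\Lambda^{1/5}$. Place $n=\lfloor d/(4r+6)\rfloor$ seeds along a row with spacing $4r+6$, so that their closed windows are disjoint. For small $p$, we have $r\ge5$, $n\ge2$ and $d>8r+20$. Since $4n\le d/r$ and $d^2p\le1$, this error occurs with probability at least

$$
p^{4n}(1-p)^{3d^2}\ge\exp(-d\Lambda^{4/5}-6).
$$

Follow Proposition 2 until each seed is a string of length $4r$. All gaps between strings have length $6$, except possibly one, which has even length at most $4r+10$. The row string filling a gap of length $g$ is certified by the square rings $1,\ldots,g/2$ around its two ends. These rings lie in a window of side $2g$ centered on the gap. The gap windows are disjoint because $(2r+5)+3<4r$.

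In the last iteration, propose all the gap strings, which completes a logical operator. The trajectory uses $3\log_2r+O(1)$ iterations, and this is at most $\log_2\Lambda$ for small $p$.

Lemma 5 applies at every iteration, with $W=O(r)$ and $\Gamma=e^{O(r^2)}=p^{-o(1)}$. Inside a window, each required proposal bit agrees with some certified explanation for that window. It is therefore drawn with probability at least $1/(2\Gamma)$. Outside the windows, each required bit is zero and is drawn with probability at least $1-\sqrt p$. Each iteration thus follows the trajectory with probability at least

$$
(2\Gamma)^{-3nW^2}(1-\sqrt p)^{3d^2}\ge\exp[-O(dr^3)],
$$

where we used $d\sqrt p\le1$. All iterations together contribute at least $\exp[-O(dr^3\log r)]=\exp[-o(d\Lambda^{4/5})]$. The constants are absolute, so the theorem follows. ∎

### F. General qLDPC codes

*Proof of Theorem 4(a).* Call two mechanisms adjacent if they share a detector. Suppose the residual is equivalent to an error $E$ of weight $w<d/2$. Every minimal explanation has weight at most $w$ and is equivalent to $E$. Each of its connected components touches a violated detector, since otherwise that component could be deleted. All free mechanisms are therefore within graph distance $w$ of $E$, and

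$$
|U(HE)|\le w(\Delta+1)^w\le(2\Delta+2)^w.
$$

Consider a trajectory of cost $t\ge1$, as defined in Eq. (4). Put $w_0=t$ and $w_{i+1}=(4\Delta+4)^{w_i}$, so that $w_{i+1}\ge(2\Delta+2)^{w_i}+t$. If $w_K<d/2$, Lemma 1 shows inductively that the residual after $i$ iterations is equivalent to an error of weight at most $w_i$. Silent failure thus requires $w_K\ge d/2$. Taking logarithms $K$ times proves the claim. ∎

For part (b), we attach ancillas so that a short error makes every qubit of a chosen set free. An $X$ error that is minimal among $X$ errors is minimal in both noise models, because discarding $Z$ components cannot increase weight. We may therefore work with $X$ errors alone.

**Lemma 6 (Attaching a short error).** *Let $S$ be a nonempty set of qubits in a CSS code, each contained in some $Z$ check. The code can be extended by $O(|S|)$ qubits so that:*

*(i) the number of logical qubits and the $X$ distance are unchanged, and the $Z$ distance does not decrease;*

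*(ii) $X$ errors on the old qubits keep their equivalences, logical action and minimality;*

*(iii) there is a minimal $X$ error $S'$ of weight $2\lfloor\log_2|S|\rfloor+4$ from which $S$ is reachable in one move.*

*Proof.* Put $h=\lfloor\log_2|S|\rfloor+1$. Take two complete binary trees of depth $h$, and join corresponding leaves by edges called *bridges*. In each tree, also join consecutive vertices on every level. Assign a distinct bridge to each qubit of $S$, and subdivide every remaining bridge into two edges. At least one bridge is subdivided, because $2^h>|S|$.

This graph is connected and planar, with degree at most five. Its bounded faces have at most six edges and generate its cycle space. Place a qubit on each edge, a $Z$ check on each vertex, and an $X$ check on each bounded face. These ancillas encode no logical qubit. Now transform the combined code by a CNOT from each assigned bridge to its qubit in $S$.

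Let $\phi$ be the linear map sending each assigned bridge to its qubit and every other edge to zero. Write an $X$ error as $(y,x)$, with $y$ on the edges and $x$ on the old qubits. Its new syndrome is

$$
\big(\partial y,\ H_Z(x\oplus\phi y)\big),
$$

where $\partial y$ is the set of odd-degree vertices. The $X$ stabilizers are generated by the old ones and by $(y,\phi y)$ for cycles $y$.

A zero-syndrome error $(y,x)$ is thus equivalent to $(0,x\oplus\phi y)$. Every error also satisfies $|x\oplus\phi y|\le|x|+|y|$. These two facts give (ii) and preserve the $X$ distance. A nontrivial $Z$ logical operator commutes with the old $X$ checks and anticommutes with some old $X$ logical operator. Its restriction to the old qubits is therefore a nontrivial old $Z$ logical operator. This proves (i).

For (iii), take the syndrome consisting of the two roots. Any explanation $(y,x)$ has $|y|\ge2h+1$. Equality forces $y$ to be a direct path through an assigned bridge. In that case $H_Z\phi y\ne0$, so $x\ne0$. Every explanation therefore has weight at least $2h+2$.

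This weight is attained by the direct path $S'$ through a subdivided bridge. It is also attained by the direct path through any assigned bridge, together with that bridge's qubit in $S$. Each qubit of $S$ thus belongs to one minimal explanation and is absent from another. All of $S$ is free, and (iii) follows. ∎

*Proof of Theorem 4(b).* Exchanging $X$ and $Z$ if necessary, let $S_0$ be an $X$ logical operator of weight $d$. Each of its qubits lies in a $Z$ check, since otherwise there would be a shorter logical operator.

Apply Lemma 6 a total of $K$ times, setting $S_{i+1}=S_i'$. By (ii), later extensions preserve earlier moves. The final code therefore admits the chain

$$
S_K\to S_{K-1}\to\cdots\to S_0.
$$

The last residual is a nontrivial logical operator, so $P_{\rm sil}=\Omega(p^{|S_K|})$. By (i), the final code has $k$ logical qubits and distance $d$. The number of added qubits is $O(\sum_{i<K}|S_i|)=O(d+K)$.

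It remains to check sparsity. For $i\ge1$, the path $S_i$ avoids assigned bridges, so its only $Z$ checks are vertex checks of its own graph. Each $Z$ check is therefore enlarged at most once, by at most a factor of two. New $X$ checks have bounded weight, and existing $X$ checks never change. A qubit of $S_i$ gains at most two $X$ checks. Its bridge lies in two vertex checks, at most two face checks, and the $Z$ checks of that qubit. All weights and degrees are $O(\omega)$. ∎
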